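# ALMOST EVERYWHERE CONVERGENCE OF SHRINKING PROJECTION METHODS FOR ZERO POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study whether a zero of a maximal monotone operator on $L^p$, $1<p<\infty$, can be approximated almost everywhere by means of its resolvents. In $L^p(0,1)$, every deterministic method that always converges strongly to the zero of least norm diverges almost everywhere for some convex minimization problem. In contrast, an explicit perturbation of the shrinking projection method with allowable ranges converges strongly and almost everywhere whenever a zero exists. Its limit is a zero whose distance from the initial point is within any prescribed $\varepsilon>0$ of the minimum. We also show that, in $L^p(0,1)$, the infimum of the constants in a maximal or variational inequality for strongly convergent deterministic methods is the best constant for martingales. For the maximal function it is $p/(p-1)$.

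**KEYWORDS:** Shrinking projection method, allowable range, maximal monotone operator, almost everywhere convergence, martingale inequality

**AMS Subject Classification:** 47H05, 47J25, 46E30, 60G42.

## 1. Introduction

The shrinking projection method goes back to Takahashi, Takeuchi and Kubota [22] in 2008, and Kimura and Takahashi [14] developed it in Banach spaces in 2009. In 2019, Takeuchi [23] showed that the exact projection may be replaced by any point of an allowable range. In 2025, Ibaraki and Kajiba applied this idea to the problem $0\in Au$.

**Theorem 1.1** ([12, Theorem 3.3]). *Let $E$ be a reflexive, smooth and strictly convex Banach space with the Kadec–Klee property. Let $A\subset E\times E^*$ be maximal monotone with $A^{-1}0\ne\emptyset$, and let $r_n>0$ satisfy $\liminf_n r_n>0$. Starting from $x_0,u_1\in E$ and $C_1=E$, put*
$$y_n=(I+r_nJ^{-1}A)^{-1}u_n,\qquad C_{n+1}=\{z\in C_n:\langle y_n-z,J(u_n-y_n)\rangle\ge0\},$$
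$$x_{n+1}=P_{C_{n+1}}x_0,\qquad u_{n+1}\in\{y\in C_n:\|y-x_0\|\le\|x_{n+1}-x_0\|,\ y\ne u_n\}.$$
*Then the procedure stops at a zero of $A$, or $\{x_n\}$ and $\{u_n\}$ converge strongly to $P_{A^{-1}0}x_0$.*

The proximal point algorithm in a Hilbert space converges weakly [20], and strong convergence is the main reason for modifying it. The modifications in [13, 15, 21] share a feature with Theorem 1.1: for $x_0=0$ they converge to the zero of least norm.

In applications, however, $E$ is usually a Lebesgue or Sobolev space, and one wants the *values* of the solution or of its gradient. Strong convergence in $L^p$ does not give convergence of the values anywhere. Some subsequence converges almost everywhere, but there is no known rate by which to select it.

Some pointwise results for projections are classical. Andô and Amemiya [2] proved almost everywhere convergence of metric projections onto the subspaces of $L^p$ given by an increasing sequence of $\sigma$-algebras. Menshov's divergent orthogonal series [17] shows that this fails for general subspaces of $L^2$. We know of no earlier pointwise convergence theorem for general maximal monotone operators. Almost sure convergence of stochastic proximal methods, as in [7], concerns the randomness of the algorithm and is a different question.

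Motivated by these facts, we prove three results for $1<p<\infty$.

1. **The nearest zero cannot be approximated almost everywhere** (Theorem 3.3). Suppose that a deterministic resolvent method in $L^p(0,1)$ always converges, even just in measure, to the zero of least norm. Then its iterates are unbounded almost everywhere for some Lipschitz convex function with a unique minimizer. This applies to Theorem 1.1 with any deterministic rule for choosing $u_n$ from the earlier data.

2. **An almost nearest zero can** (Theorem 4.3). Keep the hypotheses of Theorem 1.1, and let $T$ be a bounded linear operator from $E$ into $L^1$ of a probability space. We add a small explicit term to the squared norm in the projection and in the allowable range. Unless the procedure stops at a zero, $\{u_n\}$ converges strongly to a zero and $\{Tu_n\}$ converges almost everywhere, for every choice in the allowable ranges.

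3. **The best pointwise bounds are those of martingales** (Theorems 5.2 and 5.3). For a class of seminorms on sequences that includes the supremum and the $r$-variations, every $L^p$ martingale inequality holds for some shrinking method, with an arbitrarily small loss in the constant. In $L^p(0,1)$, no strongly convergent deterministic method has a smaller constant than martingales do.

Several ideas are borrowed. Section 3 uses a resisting oracle in the sense of Nemirovsky and Yudin [18], and logarithmic bumps in the spirit of [17]. The perturbation in Section 4 imitates the proof of martingale convergence by counting crossings. The passage from martingale inequalities to deterministic strategies comes from Burkholder's method [6]; see [1, 3] for pathwise inequalities and [10] for online learning. Choosing points from nested convex sets is also studied in competitive analysis, for path length [4] and for covering costs [5], with bounds that depend on the dimension.

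## 2. Preliminaries

Let $E$ be a real reflexive, smooth and strictly convex Banach space. We write $J$ for its normalized duality mapping and $P_C$ for the metric projection onto a nonempty closed convex set $C$. The Kadec–Klee property means that weak convergence together with convergence of the norms to the norm of the limit implies strong convergence.

For a maximal monotone $A\subset E\times E^*$ and $r>0$, the resolvents of types (P) and (Q) are
$$P_r=(I+rJ^{-1}A)^{-1},\qquad Q_r=(J+rA)^{-1}J.$$
If $A=\partial f$, then $P_ru$ and $Q_ru$ are the unique minimizers of $f+q$, where respectively
$$q(y)=\frac{\|y-u\|^2}{2r},\qquad q(y)=\frac{\|y\|^2-2\langle y,Ju\rangle}{2r}.\tag{2.1}$$
Both functions $q$ are continuous, strictly convex and coercive.

Given $\{u_n\}\subset E$ and $\{r_n\}\subset\,]0,\infty[$, we consider two cases:

- (P) $y_n=P_{r_n}u_n$ and $y_n^*=J(u_n-y_n)$ for all $n$;
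- (Q) $y_n=Q_{r_n}u_n$ and $y_n^*=Ju_n-Jy_n$ for all $n$.

In either case put
$$C_1=E,\qquad C_{n+1}=\{z\in C_n:\langle y_n-z,y_n^*\rangle\ge0\}.\tag{2.2}$$

**Lemma 2.1** ([12, Lemmas 3.2 and 4.2]). *Suppose that $E$ has the Kadec–Klee property and, in case (Q), a Fréchet differentiable norm. Let $A^{-1}0\neq\emptyset$ and $\liminf_nr_n>0$. Then each $C_n$ is closed and convex and contains $A^{-1}0$. If $\{u_n\}$ converges strongly to a point of $\bigcap_nC_n$, then that point is a zero of $A$.*

If $u_n\in C_{n+1}$, then strict monotonicity of $J$ gives $u_n=y_n$, so $u_n\in A^{-1}0$.

**Lemma 2.2** ([9]). *Let $g_1,\dots,g_m$ be real convex functions on a nonempty convex set $C$. If $\max_ig_i\ge0$ on $C$, then some convex combination of the $g_i$ is nonnegative on $C$.*

A *method* is a deterministic procedure of the following kind. At step $n$, knowing only the earlier answers $y_1,\dots,y_{n-1}$, it produces an *output* $x_n\in E$ and chooses $u_n\in E$, $r_n>0$ and one of the two types. It then receives the *answer* $y_n=P_{r_n}u_n$ or $y_n=Q_{r_n}u_n$. No continuity or computability is required, and memory is unrestricted. A procedure that stops is regarded as repeating its final point. Running a method on a convex function $f$ means running it on $\partial f$.

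A *path seminorm* is a function $\varphi$ on the nonempty finite real sequences such that:

- $\varphi$ is a seminorm on each $\mathbb R^n$;
- deleting a term does not increase $\varphi$;
- repeating the last term does not change $\varphi$.

For an infinite sequence, $\varphi$ is the supremum over its initial segments. For sequences of functions, it is applied pointwise. The main examples are $\max_i|t_i|$ and, for $r\ge1$,
$$\operatorname{var}_r(t_1,\dots,t_n)=\max_{i_0<\dots<i_l}\Big(\sum_{j=1}^l|t_{i_j}-t_{i_{j-1}}|^r\Big)^{1/r}.$$

A *simple martingale* is a martingale $(M_1,\dots,M_l)$ on a finite probability space. Its first term need not be constant. Let $K_p(\varphi)\in[0,\infty]$ be the least $K$ such that
$$\|\varphi(M_1,\dots,M_l)\|_p\le K\|M_l\|_p$$
for all real simple martingales. Throughout, $1<p<\infty$ and $p'=p/(p-1)$. The following facts are known.

- $K_p(\max_i|t_i|)=p'$, by Doob's inequality and its sharpness [8].
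- $K_p(\operatorname{var}_r)<\infty$ for $r>2$, by Lépingle's inequality [16].
- $K_p(\operatorname{var}_r)=\infty$ for $r\le2$, as the simple random walk shows [19].

## 3. Divergence theorem for methods converging to the nearest zero

In this section $E=L^p(0,1)$. Let $\mathcal F$ be the set of $1$-Lipschitz convex functions $f:E\to[0,\infty[$ with $f^{-1}0\ne\emptyset$. We need two lemmas. The first lets us wait until a method has almost converged and then shrink the solution set without changing any earlier answer.

Fix a method and a nonzero $e^*\in E^*$. Let $I\subset\,]0,\infty[$ be a compact interval of length $|I|>0$, and let $C$ be a nonempty closed convex subset of $\{z:\langle z,e^*\rangle=1\}$. Then $IC=\{tz:t\in I,\ z\in C\}$ is closed and convex.

We call $(f,n,I,C)$ a *position* if $f\in\mathcal F$, $f^{-1}0=IC$, and the first $n\ge0$ answers for $f$ satisfy $f(y_i)>0$. For instance, $(\operatorname{dist}(\cdot,IC),0,I,C)$ is a position.

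A function $g\in\mathcal F$ *extends* the position if $g\ge f$ and $g(y_i)=f(y_i)$ for $i\le n$. In that case, if $y_i$ minimizes $f+q$, it also minimizes $g+q$. By (2.1) and induction, the first $n$ answers and outputs and the first $n+1$ queries are the same for $f$ and $g$.

**Lemma 3.1.** *Let $(f,n,I,C)$ be a position, and let $C'\subset C$ be nonempty, closed and convex. Then there are $t\in I$ and $g\in\mathcal F$ with $g^{-1}0=tC'$ and the following property. For every $n'>n$ there is a position $(f',n',I',C')$ such that $f'$ extends the given position, $I'\subset I$, $|I'|\le|I|/2$, and the first $n'$ outputs for $f'$ and $g$ agree.*

*Proof.* Let $q$ be the function (2.1) for the $(n+1)$-th query, and let $y$ minimize $f+q$. Choose a compact interval $I_1\subset I$ with $0<|I_1|\le|I|/2$ and $\langle y,e^*\rangle\notin I_1$. For $0<\eta\le1$ put
$$f_1=\max\{f,\ \eta\operatorname{dist}(\cdot,I_1C')\}.$$
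Then $f_1\in\mathcal F$ and $f_1^{-1}0=I_1C'$. Since $f(y_i)>0$ for $i\le n$, the function $f_1$ extends the position when $\eta$ is small.

The minimum of $f+q$ on $I_1C'$ is attained, and it exceeds $(f+q)(y)$ because $y\notin I_1C'$. Hence, for small $\eta$,
$$(f_1+q)(y)<\min_{I_1C'}(f+q)=\min_{I_1C'}(f_1+q).$$
So the $(n+1)$-th answer for $f_1$ lies outside $I_1C'$, and $(f_1,n+1,I_1,C')$ is a position.

Repeating this step gives positions $(f_l,n+l,I_l,C')$, where each $f_l$ extends all earlier positions and $\bigcap_lI_l=\{t\}$. Since $f_l\le\operatorname{dist}(\cdot,tC')$, the function $g=\sup_lf_l$ belongs to $\mathcal F$. Its zero set is $tC'$, and it extends all these positions. Take $l=n'-n$. □

**Lemma 3.2.** *There are $e^*\in E^*$ and a strongly convergent sequence $\{z_k\}$ in $E$ such that:*

(i) *$\langle z_k,e^*\rangle=1$ for every $k$;*

(ii) *$z_i$ is the element of least norm in $\overline{\operatorname{co}}\{z_k:k\ge i\}$ for every $i$;*

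(iii) *$\limsup_kz_k=+\infty$ almost everywhere.*

*Proof.* Let $\mathbb T=\mathbb R/\mathbb Z$, and let $|\omega|$ denote the distance from $\omega\in\mathbb T$ to $0$. Put $L(\omega)=-\log(2|\omega|)$ and $L_K=\min\{L,K\}$. Then $L\ge0$, $\int L=1$ and $L\in L^p(\mathbb T)$. For $t>0$,
$$|L_K(\omega)-L_K(\omega-t)|\le\log\Big(1+\frac{t}{\min\{|\omega|,|\omega-t|\}}\Big).$$
Therefore
$$\|L_K-L_K(\cdot-t)\|_2^2\le4\int_0^\infty\log^2(1+t/s)\,ds=c_0t\tag{3.1}$$
with a finite absolute constant $c_0$.

For $m\in\mathbb N$ and $K\ge2m$ put
$$w_m=1+\frac mK\Big(L_K-\int L_K\Big).$$
Then $\int w_m=1$, $\frac12\le w_m\le m+1$, and $w_m\ge m$ on an arc of length $e^{-K}$. Let $v=w_m(\cdot-a)$ and $\tilde v=w_m(\cdot-b)$ with $0\le a<b\le1$. These functions have the same norm. Taylor's formula on $[\frac12,m+1]$ and (3.1) give
$$\int v^{p-1}(v-\tilde v)=\frac1p\int\big(\tilde v^p-v^p-pv^{p-1}(\tilde v-v)\big)\le\frac{c(p,m)}{K^2}(b-a).$$
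Put $\eta_m=2^{-m-1}/(1+2^p)$. Fix $K=K_m$ so large that
$$c(p,m)/K_m^2\le\eta_m,\qquad \|w_m-1\|_p\le2^{-p}\eta_m,$$
and fix an integer $N_m\ge e^{K_m}$.

Let $\{v_k\}$ consist of consecutive blocks, the $m$-th block being $w_m(\cdot-j/N_m)$ for $j=0,\dots,N_m-1$. Then $v_k\to1$ in $L^p(\mathbb T)$. The maximum over the $m$-th block is at least $m$ everywhere, so $\limsup_kv_k=\infty$.

Put $s_1=0$. If $k$ lies in the $m$-th block, put $s_{k+1}=s_k+\eta_m$ when $k$ is its last index, and $s_{k+1}=s_k+\eta_m/N_m$ otherwise. Then $s_k\le1/(1+2^p)$, and
$$\int v_i^{p-1}(v_i-v_k)\le s_k-s_i\qquad(i<k).\tag{3.2}$$
Within one block this was proved above. If $i$ lies in the $m$-th block and $k$ in a later one, the left side is at most $\|v_i\|_p^{p-1}\|v_i-v_k\|_p\le\eta_m$.

Identify $]0,1[$, as a measure space, with two copies of $\mathbb T$ of mass $\frac12$ each. Put
$$\beta_k=1+(1+2^p)s_k\in[1,2],\qquad z_k=(v_k,\beta_kv_k),\qquad\langle(v,w),e^*\rangle=\int_{\mathbb T}v.$$
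Then $\{z_k\}$ converges strongly, and (i) and (iii) hold. For $i<k$, by (3.2) and $\|v_i\|_p\ge1$,
$$\begin{aligned}2\int_0^1z_i^{p-1}(z_k-z_i)&=\beta_i^{p-1}(\beta_k-\beta_i)\|v_i\|_p^p-(1+\beta_i^{p-1}\beta_k)\int_{\mathbb T}v_i^{p-1}(v_i-v_k)\\&\ge\beta_k-\beta_i-(1+2^p)(s_k-s_i)=0.\end{aligned}$$
Thus every $z\in\overline{\operatorname{co}}\{z_k:k\ge i\}$ satisfies
$$\|z\|^p\ge\|z_i\|^p+p\int z_i^{p-1}(z-z_i)\ge\|z_i\|^p,$$
which proves (ii). □

**Theorem 3.3.** *Let $1<p<\infty$. Consider a method in $L^p(0,1)$ whose outputs converge in measure to the minimizer of least norm for every $f\in\mathcal F$. Then there is $f\in\mathcal F$ with exactly one minimizer for which the outputs satisfy*
$$\limsup_{n\to\infty}x_n(\omega)=+\infty\quad\text{for almost every }\omega.$$
*In particular, no method converges almost everywhere to the minimizer of least norm for every $f\in\mathcal F$.*

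*Proof.* Take $e^*$ and $\{z_k\}$ from Lemma 3.2. Put $S_j=\overline{\operatorname{co}}\{z_k:k\ge j\}$ and $z_\infty=\lim_kz_k$. Start from the position $(\operatorname{dist}(\cdot,[1,2]S_1),0,[1,2],S_1)$.

At stage $j=1,2,\dots$, apply Lemma 3.1 to the current position with $C'=S_j$. It gives $t_j\in[1,2]$ and a function $g$ whose minimizer of least norm is $t_jz_j$. The outputs for $g$ converge to $t_jz_j$ in measure. Choosing $n'=n_j$ large, we obtain a position $(f_j,n_j,I_j,S_j)$ for which
$$\big|\{\omega:|x_{n_j}(\omega)-t_jz_j(\omega)|>1\}\big|\le2^{-j}.\tag{3.3}$$

We have $\bigcap_jI_j=\{t\}$ for some $t$, and $\bigcap_jS_j=\{z_\infty\}$. Hence $f=\sup_jf_j$ belongs to $\mathcal F$ and $f^{-1}0=\{tz_\infty\}$. Since $f$ extends every position, its outputs satisfy (3.3) for all $j$. The Borel–Cantelli lemma and Lemma 3.2 (iii) complete the proof. □

**Remark 3.4.** Take $x_0=0$ in Theorem 1.1, and choose $u_n$ from the earlier data by any deterministic rule. Theorem 3.3 applies with either $x_n$ or $u_n$ as the output. Indeed, if the procedure stops, its final point is a zero and has least norm in a set containing $A^{-1}0$, so it is the zero of least norm. Averaging or discarding iterates during the run does not help as long as the limit is preserved, since the result is again a method.

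## 4. Approximation theorem for the resolvents of types (P) and (Q)

Let $E$ be reflexive and strictly convex. Let $(\Omega,\nu)$ be a probability space and $T:E\to L^1(\nu)$ a bounded linear operator. Fix $x_0\in E$ and $\delta>0$. Put
$$h(t)=\sqrt{1+t^2}-1,\qquad\theta(t)=h'(t)=\frac t{\sqrt{1+t^2}}.$$
Then $0\le h(t)\le|t|$, $0<\theta'\le1$ and $|\theta''|\le\frac32\theta'$. For $z,w\in E$ define
$$H(z)=\int h(T(z-x_0))\,d\nu,\qquad\Theta z=\theta(T(z-x_0)),\qquad d(z,w)=\|\Theta z-\Theta w\|_{L^2(\nu)}.$$
For $k\in\mathbb N$ put
$$a_k=\frac1{200k(k+1)},\qquad\psi_k(s)=a_k4^{-k}\Big(1-\max\{1-4^ks^2,0\}^3\Big).$$
Then $\sum_ka_k=1/200$, and $\psi_k$ is of class $C^2$ with
$$0\le\psi_k\le a_k4^{-k},\qquad|\psi_k'|\le a_k,\qquad|\psi_k''|\le6a_k.$$
Moreover $\psi_k(0)=\psi_k'(0)=0$, while $\psi_k(s)=a_k4^{-k}$ and $\psi_k'(s)=0$ for $|s|\ge2^{-k}$.

Given $u_1,u_2,\ldots\in E$, define functions $c_{n,k}$ on $\Omega$ for $1\le k\le n$ by $c_{k,k}=\Theta u_k$ and
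$$B_{n,k}=\{|\Theta u_{n+1}-c_{n,k}|\ge2^{-k}\},\qquad c_{n+1,k}=\begin{cases}\Theta u_{n+1}&\text{on }B_{n,k},\\c_{n,k}&\text{elsewhere.}\end{cases}$$
Thus $c_{n,k}(\omega)$ is a marker that is reset whenever the value at $\omega$ has moved from it by at least $2^{-k}$. Finally, put
$$W_n(z)=\sum_{k=1}^n\int\psi_k(\Theta z-c_{n,k})\,d\nu,\qquad F_n(z)=\|z-x_0\|^2+\delta\big(H(z)-W_n(z)\big).\tag{4.1}$$
The function $F_n$ depends only on $u_1,\dots,u_n$, and $0\le W_n\le1$. We measure the resets at step $n$ by
$$\gamma_n=\sum_{k=1}^na_k4^{-k}\nu(B_{n,k}).$$
The next two lemmas show that every reset raises the minimum of $F_n$ over the shrinking set, although this minimum stays bounded.

**Lemma 4.1.** *The following hold for every $n$.*

(i) *$\frac12H-W_n$ is continuous and convex. On each nonempty closed convex set $C$, the function $F_n$ has a unique minimizer $x$, and*
$$F_n(z)-F_n(x)\ge\frac\delta4d(z,x)^2\qquad(z\in C).$$

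(ii) *$W_{n+1}(z)\le W_n(z)-\gamma_n+\frac1{32}d(z,u_{n+1})^2$ for $z\in E$.*

(iii) *$|W_{n+1}(z)-W_n(z)|\le\gamma_n+a_{n+1}$ for $z\in E$.*

*Proof.* (i) Both $H$ and $W_n$ are Lipschitz. For any real $c_1,\dots,c_n$, the second derivative of $t\mapsto\sum_k\psi_k(\theta(t)-c_k)$ is at most
$$\sum_ka_k\big(6\theta'(t)^2+|\theta''(t)|\big)\le\tfrac12\theta'(t)=\tfrac12h''(t).$$
So $\frac12H-W_n$ is convex. Hence $F_n$ is continuous, strictly convex and coercive, and it has a unique minimizer $x$ on $C$.

For $z\in C$, the directional derivative of $F_n$ at $x$ towards $z$ is nonnegative. Since $F_n-\frac\delta2H$ is convex, it follows that
$$F_n(z)-F_n(x)\ge\frac\delta2\Big(H(z)-H(x)-\int\Theta x\cdot T(z-x)\,d\nu\Big).$$
Because $0<\theta'\le1$, for all real $s,t$ we have
$$h(t)-h(s)-\theta(s)(t-s)\ge\int_s^t(\theta(\tau)-\theta(s))\theta'(\tau)\,d\tau=\tfrac12(\theta(t)-\theta(s))^2.$$
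This gives (i).

(ii) Put $e=\Theta z-\Theta u_{n+1}$. For $k\le n$, the $k$-th integrand changes only on $B_{n,k}$. There, Taylor's formula gives
$$\psi_k(\Theta z-c_{n+1,k})\le3a_ke^2,\qquad\psi_k(\Theta z-c_{n,k})\ge a_k4^{-k}-3a_ke^2.$$
The new integrand, with $k=n+1$, is at most $3a_{n+1}e^2$. Integrate, sum, and use $6\sum_ka_k\le1/32$.

(iii) The $k$-th integrand changes by at most $a_k4^{-k}$ on $B_{n,k}$, and the new integrand is at most $a_{n+1}$. □

**Lemma 4.2.** *Suppose that $E$ has the Kadec–Klee property. Let $C_1\supset C_2\supset\cdots$ be closed convex sets with nonempty intersection $C_0$, and put $\rho=\operatorname{dist}(x_0,C_0)$. Suppose that, for every $n$,*
$$x_{n+1}=\operatorname*{argmin}_{C_{n+1}}F_n,\qquad u_{n+1}\in C_n,\qquad F_n(u_{n+1})\le F_n(x_{n+1}).$$
*Then $\{x_n\}$ and $\{u_n\}$ converge strongly to a point $\bar u\in C_0$ with*
$$\|\bar u-x_0\|^2\le\rho^2+\delta(\|T\|\rho+1),$$
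*and $\{Tx_n\}$ and $\{Tu_n\}$ converge to $T\bar u$ almost everywhere.*

*Proof.* Let $w_n$ minimize $F_n$ on $C_n$. Put $m_n=F_n(w_n)$ and $\Delta_n=F_n(x_{n+1})-m_n\ge0$. Comparison with $P_{C_0}x_0$ gives
$$-\delta\le m_n\le F_n(x_{n+1})\le\rho^2+\delta\|T\|\rho.\tag{4.2}$$

Let $z\in C_{n+1}$. Both $z$ and $u_{n+1}$ lie in $C_n$, and $F_n(u_{n+1})\le F_n(z)$. By Lemma 4.1 (i),
$$d(z,u_{n+1})^2\le\big(d(z,w_n)+d(u_{n+1},w_n)\big)^2\le\frac{16}\delta\big(F_n(z)-m_n\big).\tag{4.3}$$
Lemma 4.1 (ii) then yields
$$F_{n+1}(z)\ge F_n(z)+\delta\gamma_n-\tfrac12(F_n(z)-m_n)\ge m_n+\delta\gamma_n+\tfrac12\Delta_n.$$
Thus $m_{n+1}\ge m_n+\delta\gamma_n+\Delta_n/2$. By (4.2),
$$\sum_n\gamma_n<\infty,\qquad\sum_n\Delta_n<\infty.\tag{4.4}$$

We next prove strong convergence. By (4.4) and Lemma 4.1 (iii), $F_n$ converges uniformly on $E$ to a function $F=\|\cdot-x_0\|^2+G$, where $G$ is continuous and convex. Let $\bar u$ be the unique minimizer of $F$ on $C_0$.

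Let $\{v_n\}$ be either $\{u_{n+1}\}$ or $\{x_{n+1}\}$. Then $v_n\in C_n$ and $F_n(v_n)\le F_n(\bar u)$. Hence $\{v_n\}$ is bounded and $\limsup_nF(v_n)\le F(\bar u)$. Every weak cluster point lies in $C_0$ and minimizes $F$ there, so $v_n\rightharpoonup\bar u$. Since $G$ is weakly lower semicontinuous,
$$\limsup_n\|v_n-x_0\|^2\le F(\bar u)-G(\bar u)=\|\bar u-x_0\|^2.$$
The Kadec–Klee property gives $v_n\to\bar u$. The bound on $\|\bar u-x_0\|$ follows from (4.2) and $F_n\ge\|\cdot-x_0\|^2-\delta$.

Finally, (4.4) implies $\sum_{n\ge k}\nu(B_{n,k})<\infty$ for each $k$. So for almost every $\omega$, each marker is reset only finitely often. After the last reset of the $k$-th marker, $\Theta u_n(\omega)$ stays within $2^{-k}$ of a fixed number. Hence $\{\Theta u_n(\omega)\}$ is a Cauchy sequence.

Its limit is $\Theta\bar u(\omega)$ almost everywhere, because $Tu_n\to T\bar u$ in $L^1(\nu)$. As $\theta$ is a homeomorphism onto $]-1,1[$, we obtain $Tu_n\to T\bar u$ almost everywhere. By (4.3) and (4.4), $\sum_nd(x_{n+1},u_{n+1})^2<\infty$. Thus $\Theta x_n-\Theta u_n\to0$ almost everywhere, and $Tx_n\to T\bar u$ almost everywhere as well. □

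**Theorem 4.3.** *Let $E$ be a reflexive, smooth and strictly convex Banach space with the Kadec–Klee property. In case (Q), assume also that its norm is Fréchet differentiable. Let $A\subset E\times E^*$ be maximal monotone with $A^{-1}0\ne\emptyset$, and let $r_n>0$ satisfy $\liminf_nr_n>0$. Let $\nu$ be a probability measure and $T:E\to L^1(\nu)$ a bounded linear operator.*

*Given $\varepsilon>0$, choose $0<\delta\le\varepsilon^2$ with $\delta\|T\|\le2\varepsilon$. Let $x_0,u_1\in E$ and $C_1=E$. For each $n$, define $y_n,y_n^*$ by (P) or (Q), define $F_n$ by (4.1), and let*
$$\begin{aligned}C_{n+1}&=\{z\in C_n:\langle y_n-z,y_n^*\rangle\ge0\},\\x_{n+1}&=\operatorname*{argmin}_{z\in C_{n+1}}F_n(z),\\D_{n+1}&=\{y\in C_n:F_n(y)\le F_n(x_{n+1}),\ y\ne u_n\},\\u_{n+1}&\in D_{n+1}.\end{aligned}$$
*Then one of the following holds.*

(i) *Every $D_n$ is nonempty. Then $\{x_n\}$ and $\{u_n\}$ converge strongly to a point $\bar u\in A^{-1}0$ with*
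$$\|\bar u-x_0\|\le\operatorname{dist}(x_0,A^{-1}0)+\varepsilon,$$
*and $\{Tx_n\}$ and $\{Tu_n\}$ converge to $T\bar u$ almost everywhere.*

(ii) *Some $D_k$ is empty. Then the procedure stops and $u_{k-1}\in A^{-1}0$.*

*Proof.* Each $C_n$ that is generated is closed and convex and contains $A^{-1}0$. So the minimizers exist by Lemma 4.1.

In case (i), Lemma 4.2 gives the convergence assertions with a limit $\bar u\in\bigcap_nC_n$, and $\bar u\in A^{-1}0$ by Lemma 2.1. The distance bound follows from $\rho\le\operatorname{dist}(x_0,A^{-1}0)$ and $\rho^2+\delta(\|T\|\rho+1)\le(\rho+\varepsilon)^2$.

In case (ii), $x_k\notin D_k$ forces $x_k=u_{k-1}$. Hence $u_{k-1}\in C_k$, and so $u_{k-1}\in A^{-1}0$. □

Putting $\delta=0$ in case (P) gives back the procedure of Theorem 1.1. By Theorem 3.3, no deterministic method gives the conclusions of (i) with $\varepsilon=0$ when $T$ is the inclusion of $L^p(0,1)$ in $L^1(0,1)$ and $x_0=0$.

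## 5. Approximation theorem with optimal pointwise bounds

We now determine how small the pointwise oscillation of a convergent method can be. The following lemma converts a martingale inequality into a rule for choosing points from shrinking sets. We write $(\sigma,x)$ for the finite sequence $\sigma$ followed by $x$.

**Lemma 5.1.** *Let $E$ be reflexive and let $\Psi:E\to\mathbb R$. Let $\Phi$ be a real function on the finite sequences in $E$ that is continuous and convex on each $E^n$ and satisfies*
$$\Phi(\sigma)\le\Phi(\sigma,x)=\Phi(\sigma,x,x),\qquad\lim_{\|x\|\to\infty}\Phi(\sigma,x)=\infty.$$
*Suppose that $\mathbb E\Phi(M_1,\dots,M_l)\le\mathbb E\Psi(M_l)$ for all $E$-valued simple martingales. Then, for any decreasing sequence of nonempty closed convex sets $C_n$, one can choose $u_n\in C_n$, depending only on $C_1,\dots,C_n$, so that*
$$\Phi(u_1,\dots,u_n)\le\inf_{z\in C_n}\Psi(z)\qquad(n\in\mathbb N).$$

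*Proof.* Call a pair $(\sigma,C)$ *safe* if
$$\mathbb E\Phi(\sigma,M_1,\dots,M_l)\le\mathbb E\Psi(M_l)$$
for every simple martingale whose mean lies in $C$. The empty sequence and $E$ form a safe pair, and safety is preserved when $C$ is made smaller.

We claim that if $(\sigma,C)$ is safe and $C$ is nonempty, closed and convex, then $((\sigma,x),C)$ is safe for some $x\in C$. For each simple martingale $M$ with mean in $C$, put
$$g_M(x)=\mathbb E\big[\Phi(\sigma,x,M_1,\dots,M_l)-\Psi(M_l)\big].$$
This function is continuous, convex and coercive. If $z=\mathbb EM_1$, then $(z,M_1,\dots,M_l)$ is a martingale with mean in $C$. Therefore
$$g_M(\mathbb EM_1)\le0.\tag{5.1}$$

The family $\{g_M\}$ is closed under convex combinations. Indeed, given $M^1,\dots,M^m$ and weights $\lambda_i$, make the lengths equal by repeating last terms. Choose $i$ with probability $\lambda_i$, reveal it at time $1$, and run $M^i$. The resulting martingale $M$ has its mean in $C$, and $g_M=\sum_i\lambda_ig_{M^i}$.

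Let $\eta>0$. By (5.1), no convex combination of functions $g_M-\eta$ is nonnegative on all of $C$. Lemma 2.2 shows that the sets
$$\{x\in C:g_M(x)\le\eta\},$$
as $M$ and $\eta$ vary, have the finite intersection property. They are weakly compact, so they have a common point $x$. This proves the claim.

By induction, choose $u_n\in C_n$ so that $((u_1,\dots,u_n),C_n)$ is safe. For $z\in C_n$, the constant martingale $z$ gives $\Phi(u_1,\dots,u_n)\le\Phi(u_1,\dots,u_n,z)\le\Psi(z)$. □

**Theorem 5.2.** *Let $E$ be a closed subspace of $L^p(\mu)$, $1<p<\infty$, and let $x_0\in E$. Let $\varphi$ be a path seminorm, let $K_p(\varphi)<K<\infty$, and let $r_n>0$ satisfy $\liminf_nr_n>0$. In either case (P) or (Q), there is a rule for choosing $u_n\in C_n$ in (2.2), depending only on $C_1,\dots,C_n$, with the following properties for every maximal monotone $A\subset E\times E^*$ that has a zero:*

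(i) *$\{u_n\}$ converges strongly and almost everywhere to a zero of $A$, and $\sup_n|u_n|\in L^p(\mu)$;*

(ii) *$\|\varphi(u_1-x_0,u_2-x_0,\dots)\|_p\le K\operatorname{dist}(x_0,A^{-1}0)$.*

*Proof.* Let $\chi=\max_i|t_i|+\operatorname{var}_3$. This is a path seminorm with $K_p(\chi)<\infty$. Choose $\eta>0$ with $K_p(\varphi)^p+\eta K_p(\chi)^p\le K^p$. Put $\Phi=0$ on the empty sequence, and
$$\Phi(z_1,\dots,z_n)=\int(\varphi^p+\eta\chi^p)(z_1-x_0,\dots,z_n-x_0)\,d\mu,\qquad\Psi(z)=K^p\|z-x_0\|^p.$$
If $M$ is an $E$-valued simple martingale, then $M(\omega)-x_0(\omega)$ is a real simple martingale for almost every $\omega$. Integrating the scalar inequalities gives $\mathbb E\Phi(M_1,\dots,M_l)\le\mathbb E\Psi(M_l)$. The other hypotheses of Lemma 5.1 follow from the definition of a path seminorm and from $\chi\ge\max_i|t_i|$.

Choose $u_n$ by that lemma. This is possible because $C_n$ is known before $u_n$ is needed. Since $A^{-1}0\subset C_n$, monotone convergence gives (ii) and $\chi(u_1-x_0,u_2-x_0,\dots)\in L^p(\mu)$.

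A real sequence of finite $3$-variation converges. So $\{u_n\}$ converges almost everywhere and is dominated by a function in $L^p(\mu)$. Hence it converges strongly. Its limit lies in $\bigcap_nC_n$ and is a zero by Lemma 2.1. □

The converse holds for all methods, whether or not they use shrinking sets.

**Theorem 5.3.** *Let $1<p<\infty$, let $\varphi$ be a path seminorm, and let $0\le K<\infty$. Suppose that, for every $f\in\mathcal F$, the outputs of a method in $L^p(0,1)$ converge strongly to a minimizer of $f$ and satisfy*
$$\|\varphi(x_1,x_2,\dots)\|_p\le K\operatorname{dist}(0,f^{-1}0).$$
*Then $K\ge K_p(\varphi)$.*

*Proof.* Let $(M_1,\dots,M_l)$ be a real simple martingale. We must show that $\|\varphi(M_1,\dots,M_l)\|_p\le K\|M_l\|_p$. Both sides are homogeneous and vary continuously when a constant is added to the martingale, so we may assume that $\mathbb EM_1=1$.

Fix $\eta>0$ and put $\langle z,e^*\rangle=\int_0^1z$. We construct a copy of the martingale on $]0,1[$, again written $M_j$, adapted to successively finer finite partitions $\mathcal G_1,\dots,\mathcal G_l$. Once $\mathcal G_j$ is chosen, put
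$$S_j=\{z\in L^p(0,1):\mathbb E[z\mid\mathcal G_j]=M_j\}.$$
These sets are nonempty, closed, convex and decreasing, and they lie in $\{z:\langle z,e^*\rangle=1\}$.

Choose any $\mathcal G_1$ whose cells have the required probabilities. Start from the position $(\operatorname{dist}(\cdot,IS_1),0,I,S_1)$ with $I=[1,1+\eta]$. At stage $j$, apply Lemma 3.1 with $C'=S_j$. Since the method converges for the resulting function $g$, we obtain $t_j\in I$ and a position $(f_j,n_j,I_j,S_j)$ with $\operatorname{dist}(x_{n_j},t_jS_j)\le\eta$. Hence
$$\big\|\mathbb E[x_{n_j}\mid\mathcal G_j]-M_j\big\|_p\le\eta(1+\|M_j\|_p).\tag{5.2}$$

If $j<l$, we now choose $\mathcal G_{j+1}$ by splitting each cell of $\mathcal G_j$ in the proportions prescribed by the martingale. Lyapunov's convexity theorem, applied to the vector measure with density $(1,x_{n_1},\dots,x_{n_j})$, allows us to do this so that each of $x_{n_1},\dots,x_{n_j}$ has the same average on every new cell as on its parent.

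At the end we have $\mathbb E[x_{n_j}\mid\mathcal G_l]=\mathbb E[x_{n_j}\mid\mathcal G_j]$ for every $j$. All the $x_{n_j}$ are outputs for $f_l$, and $f_l^{-1}0$ contains $tM_l$ for some $t\in I$. By the conditional Jensen inequality,
$$\big\|\varphi\big(\mathbb E[x_{n_1}\mid\mathcal G_1],\dots,\mathbb E[x_{n_l}\mid\mathcal G_l]\big)\big\|_p\le\|\varphi(x_{n_1},\dots,x_{n_l})\|_p\le K(1+\eta)\|M_l\|_p.$$
Since $\varphi$ is Lipschitz on $\mathbb R^l$, (5.2) shows that the left side differs from $\|\varphi(M_1,\dots,M_l)\|_p$ by $O(\eta)$. Let $\eta\to0$. □

## 6. Applications

We first apply Theorem 4.3 to convex minimization.

**Corollary 6.1.** *Let $\mu$ be a nonzero $\sigma$-finite measure and $1<p<\infty$. Let $f$ be a proper lower semicontinuous convex function on $L^p(\mu)$ that has a minimizer. Choose $w>0$ in $L^1(\mu)\cap L^{p'}(\mu)$ with $\int w\,d\mu=1$, and let $T$ be the inclusion into $L^1(w\,d\mu)$. Then the procedure of Theorem 4.3, with*
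$$y_n=\operatorname*{argmin}_{y}\Big\{f(y)+\frac1{2r_n}\|y-u_n\|^2\Big\},$$
*stops at a minimizer of $f$ or converges to one strongly and $\mu$-almost everywhere.*

*Proof.* The operator $T$ is bounded by Hölder's inequality, and $w\,d\mu$ has the same null sets as $\mu$. Apply Theorem 4.3 in case (P) to $A=\partial f$. □

Theorems 5.2 and 5.3 and the facts listed in Section 2 give the following.

**Corollary 6.2.** *Let $1<p<\infty$. Consider methods in $L^p(0,1)$ that converge strongly to a zero of every maximal monotone operator $A$ that has one.*

(i) *The infimum of the constants $K$ for which such a method always satisfies*
$$\big\|\sup_n|x_n|\big\|_p\le K\operatorname{dist}(0,A^{-1}0)$$
*is $p/(p-1)$.*

(ii) *For $r\ge1$, some such method satisfies $\|\operatorname{var}_r(x_1,x_2,\dots)\|_p\le K\operatorname{dist}(0,A^{-1}0)$ with $K$ independent of $A$ if and only if $r>2$.*

In a Sobolev space, the domination in Theorem 5.2 makes the exceptional set smaller. Give $W^{1,p}(\mathbb R^N)$ the norm $(\sum_{|\alpha|\le1}\|\partial^\alpha z\|_p^p)^{1/p}$. It is then a closed subspace of $L^p$ on $N+1$ copies of $\mathbb R^N$. "Quasi-everywhere" means outside a set of Sobolev $p$-capacity zero.

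**Corollary 6.3.** *For $E=W^{1,p}(\mathbb R^N)$, $1<p<\infty$, the quasicontinuous representatives of the points $u_n$ in Theorem 5.2 converge quasi-everywhere to that of their limit $\bar u$. Moreover, $\nabla u_n\to\nabla\bar u$ almost everywhere.*

*Proof.* By Theorem 5.2 (i), for $|\alpha|\le1$ the functions $g_{n,\alpha}=\sup_{m\ge n}|\partial^\alpha(u_m-\bar u)|$ tend to $0$ almost everywhere and in $L^p$. The lattice property of $W^{1,p}$ gives
$$\Big|\partial^\alpha\max_{n\le m\le l}|u_m-\bar u|\Big|\le g_{n,\alpha}\quad\text{almost everywhere}.$$
Letting $l\to\infty$ and using weak compactness, we find that $v_n=\sup_{m\ge n}|u_m-\bar u|$ lies in $E$ and $\|v_n\|\to0$.

We use two standard facts [11, Chapter 4]. An almost everywhere inequality between quasicontinuous functions holds quasi-everywhere, and a strongly convergent sequence in $E$ has a subsequence converging quasi-everywhere. Thus, outside one set of capacity zero, $|u_m-\bar u|\le v_n$ for all $m\ge n$ and $\inf_nv_n=0$. □

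## 7. Example

The rule in Lemma 5.1 is not given by a formula. For the maximal function there is an explicit substitute. It uses Burkholder's function for Doob's inequality [6]; see also [1].

**Example 7.1.** Let $E=L^p(0,1)$, let $T$ be the inclusion into $L^1(0,1)$, and let $x_0=u_1=0$ and $\delta>0$. Let $A$ and $\{r_n\}$ be as in Theorem 4.3. For $s\ge0$ put
$$b(t,s)=\begin{cases}|t|^p,&|t|\ge s,\\ps^{p-1}|t|-(p-1)s^p,&|t|\le s.\end{cases}$$
With $C_n$ as in (2.2) and $s_n=\max_{i\le n}|u_i|$, define
$$G_n(z)=\int_0^1b(z,s_n)+\delta\big(H(z)-W_n(z)\big),\qquad u_{n+1}=\operatorname*{argmin}_{C_{n+1}}G_n.$$
Then $\{u_n\}$ converges strongly and almost everywhere to a zero of $A$. With $\rho=\operatorname{dist}(0,A^{-1}0)$,
$$\big\|\sup_n|u_n|\big\|_p^p\le(p'\rho)^p+p'\delta\rho.\tag{7.1}$$

To see this, note that $G_n$ is continuous, strictly convex and coercive, and that $u_1=0$ minimizes $G_1$ with value $0$. At $u_{n+1}(\omega)$, the functions $b(\cdot,s_n(\omega))$ and $b(\cdot,s_{n+1}(\omega))$ have the same value and the same one-sided derivatives. At $u_{n+1}$, the functions $W_n$ and $W_{n+1}$ have the same derivative, and $W_{n+1}(u_{n+1})=W_n(u_{n+1})-\gamma_n$.

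So $G_n$ and $G_{n+1}$ have the same directional derivatives at $u_{n+1}$. Hence $u_{n+1}$ also minimizes $G_{n+1}$ on $C_{n+1}$, and
$$G_{n+1}(u_{n+1})=G_n(u_{n+1})+\delta\gamma_n\ge G_n(u_n)+\delta\gamma_n.$$

For $|t|\le s$, convexity of the $p$-th power gives
$$p'b(t,s)=ps^{p-1}(p'|t|-s)\le(p'|t|)^p-s^p.$$
The bound $p'b(t,s)\le(p'|t|)^p-s^p$ also holds for $|t|>s$, since then $b(t,s)=b(t,|t|)$. Now take $z=P_{A^{-1}0}0$. Since $G_n(u_n)\le G_n(z)$ and $H(z)\le\rho$,
$$\|s_n\|_p^p+p'\delta\sum_{i<n}\gamma_i\le(p'\rho)^p+p'\delta\rho.$$
This proves (7.1) and $\sum_i\gamma_i<\infty$.

As in Lemma 4.2, $\{\Theta u_n\}$ converges almost everywhere. By (7.1), $\{u_n\}$ is dominated by a function in $L^p$, so it converges almost everywhere and strongly. Its limit lies in $\bigcap_nC_n$ and is a zero by Lemma 2.1.

## 8. Conclusions

For deterministic resolvent methods in $L^p(0,1)$, $1<p<\infty$, convergence to the zero of least norm and convergence almost everywhere cannot both hold for every solvable problem. Once an arbitrarily small excess distance is accepted, the shrinking projection method with allowable ranges can be made to converge almost everywhere, with no additional assumption on the operator. The optimal maximal and variational constants in $L^p(0,1)$, understood as infima, are those of martingales.

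Our lower bounds do not cover randomized methods. It also remains open which Banach function spaces admit a method whose iterates converge almost everywhere and are dominated by an element of the space.
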